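# The extreme gap of deformed Wigner matrices: hitting times in the spherical Sherrington–Kirkpatrick model without a fourth moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=A+J$, where $A$ is any deterministic real symmetric $N\times N$ matrix and $J$ is a normalized real Wigner matrix with a fixed entry law of finite variance. We prove that, for given $K\ge1$ and with probability tending to one, $\|H\|\le K$ forces the two smallest eigenvalues apart by $\min\{N^{-2/3},K^{-1}N^{-1/2}\}$, up to a power of $\log N$. Examples show that both terms are needed. We deduce that, over Wigner couplings with a finite $p$-th moment, $p\ge2$, the worst-case exponent for the hitting time of randomly started spherical gradient descent is exactly $\max\{2/3,2/p\}$. For $p<3$ the lower bound holds along a subsequence of dimensions. For power iteration we obtain a smoothed bound for positive semidefinite $H$, and we show that the exponent $2/3$ can fail for Wigner matrices with $p<24/7$ moments.

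## 1 Introduction

The spherical Sherrington–Kirkpatrick (SSK) model is the simplest spin glass with slow relaxation. Its Hamiltonian is the quadratic form $X^TJX$ on a sphere, where $J$ is a Wigner matrix, so its ground state is an extreme eigenvector. Ben Arous, Dembo and Guionnet [2] proved aging for its Langevin dynamics. At finite size and zero temperature, aging gives way to relaxation on the time scale $N^{2/3}$ [7].

Zero-temperature dynamics is also an eigenvector algorithm, and the running times of such algorithms on random inputs were studied in [6, 9]. Yu [20] considered the first time at which gradient descent, or power iteration, has a fixed overlap with the extreme eigenvector. His bounds place this time between $N^{2/3}$ and $N^{2/3}\log N$ when the entries have four moments. That hypothesis comes from the Tracy–Widom law, for which it is essentially necessary [11]. We ask how far the upper bound extends once the Tracy–Widom law fails.

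The answer depends on a lower bound for the extreme gap. Large entries act like a deterministic deformation, so we study $A+J$ for arbitrary $A$. This is also the setting of smoothed analysis. For Gaussian $J$, Mangoubi and Vishnoi [12] showed that adding $A$ stochastically increases every gap. For other laws with high moments, the scale $N^{-2/3}$ follows from edge universality if the spectrum of $A$ is regular near its edge [8, 10]. Local laws for arbitrary $A$ appear in [5], and the case of $A=0$ with regularly varying tails is treated in [1]. The general gap bound we know of is due to Nguyen, Tao and Vu [13, Theorem 2.6], who applied it to power iteration. It gives $N^{-B}$ with a large constant $B$, assuming more than two moments and polynomially bounded $\|A\|$.

In Section 2 we find the optimal exponents under a finite variance alone: if $\|A+J\|\le K$, the gap is at least $\min\{N^{-2/3},K^{-1}N^{-1/2}\}$ up to logarithms, with high probability. This covers discrete entries, outliers and localized eigenvectors. The proof uses no local law.

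In Section 3 we show that three moments is the threshold for gradient descent. Three moments give time $N^{2/3}$ up to logarithms. For $2\le p<3$ the time is at most $N^{2/p}$ up to logarithms, and some law with $p$ moments attains this along a subsequence. Section 4 treats power iteration. We have not optimized the logarithms, and for $A=0$ with four moments the logarithm in [20] is smaller than ours.

**Notation.** We write $\ell=\log N$ and take $N$ large. "With high probability" means with probability tending to one. The constants $c,C$ never depend on $N$, $A$ or $K$.

**Definition 1.1.** Fix a law $\mu$ on $\mathbb R$ with mean zero and variance one. A *normalized Wigner matrix* is a symmetric matrix $J=(Z_{ab}/\sqrt N)$ with independent entries for $a\le b$. The off-diagonal $Z_{ab}$ have law $\mu$, and the $Z_{aa}$ have a fixed centered law of finite variance. The GOE is the Gaussian case with diagonal variance two.

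## 2 The extreme gap in the deformed spherical SK model

### 2.1 Main results

Let $A$ be a deterministic real symmetric matrix. Let $H=A+J$ have eigenvalues $\lambda_1\le\dots\le\lambda_N$, and put $\Delta=\lambda_2-\lambda_1$.

**Theorem 2.1.** *Let $J$ be as in Definition 1.1. For $K\ge1$ put $D=\ell^{-22}\min\{N^{-2/3},K^{-1}N^{-1/2}\}$. Then*
$$\lim_{N\to\infty}\ \sup_{A,\,K\ge1}\ \mathbb P\big(\|H\|\le K,\ \Delta\le D\big)=0 .$$

The GOE shows that the first term of the minimum is optimal. The second term takes over at $K=N^{1/6}$ and is also optimal.

**Proposition 2.2.** *Let each $Z_{ab}$, $a\le b$, equal $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. Let $K\ge2\ell^2$ and $A=-\frac K2(e_1e_1^T+e_2e_2^T)$. With probability at least $1/8-o(1)$, we have $\|H\|\le K$ and $\Delta\le2\ell^2K^{-1}N^{-1/2}$.*

We prove Theorem 2.1 by studying the resolvent at real points just below $\lambda_1$, where it is positive definite. If all its diagonal entries are small, we compare $H$ with a matrix that has a Gaussian component. If one is large, a small gap forces the corresponding row to be almost orthogonal to an eigenvector of its minor, which is unlikely. The second mechanism is that of [13]. The main point is that the two arguments meet at the same threshold.

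The Gaussian input is known.

**Lemma 2.3** ([12, Lemma 4.2], [14]). *Let $W$ be a GOE matrix and $\sigma>0$. For every symmetric $A$, the gap $\Delta(A+\sigma W)$ stochastically dominates $\Delta(\sigma W)$. Moreover, $N^{2/3}\Delta(W)$ converges in law to a strictly positive random variable.*

### 2.2 Resolvent estimates

**Interpolating laws.** We condition on the diagonal of $J$ and absorb it into $A$. Let $\mu^\flat$ be $\mu$ conditioned on a bounded interval, chosen so that $\operatorname{Var}\mu^\flat>0$, and let $\alpha$ be the mass of that interval. Put $\sigma^2=\frac\alpha2\operatorname{Var}\mu^\flat$. Let $\zeta$ be an $N(0,\sigma^2)$ variable conditioned on $|\zeta|\le\ell$, with variance $\sigma_N^2\le\sigma^2$.

Any mean, positive variance and third moment are realized by a two-point law. Let $\nu^\flat$ be a two-point law with the first and third moments of $\mu^\flat$, and with second moment smaller by $\sigma_N^2/\alpha$. Its support is bounded uniformly in $N$. Set
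$$\nu=\mu+\alpha(\nu^\flat-\mu^\flat),\qquad \mu'=\nu*\operatorname{Law}(\zeta),\qquad \mu_s=(1-s)\mu+s\mu'\quad(0\le s\le1).$$
Under $\mathbb P_s$, the off-diagonal $Z_{ab}$ have law $\mu_s$. Each $Z_{aa}$ is a copy of $\sqrt2\zeta$ with probability $s$ and is zero otherwise. Thus $\mathbb P_0=\mathbb P$.

The laws $\mu_s$ are centered, have variance one, and are uniformly square integrable. Hence there is a constant $R_0$ with the following property. Call an off-diagonal position *light* if $|Z_{ab}|\le R_0$. Then each position is light with probability at least $3/4$, and given that it is light, $Z_{ab}$ has variance at least $1/2$. All estimates below are uniform in $s$.

**Minors.** For real $z<\lambda_1$, put $G=(H-z)^{-1}$ and $g_k=g_k(z)=G_{kk}$. Fix $j$. Let $H^{(j)}$ be the minor without row and column $j$, with smallest eigenvalue $\lambda^{(j)}\in[\lambda_1,\lambda_2]$. Let $h$ be column $j$ of $H$ without its diagonal entry. Put $B=(H^{(j)}-z)^{-1}$ and $x=Bh$, both padded with zeros. The Schur complement formula reads
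$$1/g_j=H_{jj}-z-h^TBh,\qquad G=B+g_j(e_j-x)(e_j-x)^T. \tag{2.1}$$
Conversely, if $z<\lambda^{(j)}$ and $H_{jj}-z-h^TBh>0$, then $z<\lambda_1$. From (2.1) and interlacing,
$$\begin{gathered}g_k=B_{kk}+g_jx_k^2\ \ (k\ne j),\qquad (G^2)_{jj}=g_j^2(1+\|x\|^2),\\ \max\{\|B\|,\,g_j(1+\|x\|^2)\}\le\|G\|,\qquad \operatorname{tr}G^2\le\|G\|^2+\operatorname{tr}B^2.\end{gathered}\tag{2.2}$$

**Scales.** Let
$$\kappa=\ell^{-10},\qquad \eta_0=\ell^{-1}N^{-2/3},\qquad \eta\in\big[\eta_0,\sqrt{8/(\kappa N)}\big],\qquad L=\kappa N\eta .$$
On pairs $(H,z)$ we use the measure $\mathbb Q=\mathbb Q_s=\mathbb P_s\otimes\eta^{-1}dz$. We write $\mathbb Q[f;\mathcal E]$ for the integral of $f$ over $\mathcal E$. For a constant $M\ge1$, define
$$\mathcal E_j(M)=\{\lambda_1-z\ge\eta/M,\ \ \lambda^{(j)}-z\le M\eta,\ \ \max_kg_k\le ML\}.$$
These sets all lie in $\{0<\lambda_1-z\le M\eta\}$, which has measure $M$.

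A set is *negligible* if its measure is at most $Ce^{-c\ell^2}$. Our integrands are polynomially bounded, so negligible sets can be discarded. If an event has conditional probability at most $Ce^{-c\ell^2}$ given $(z,H^{(j)})$, its intersection with $\mathcal E_j(M)$ is negligible. Indeed, $z$ then lies in an interval of length $M\eta$ determined by the minor.

Hoeffding's inequality gives the following fact.

**(L)** Suppose $t_k\ge0$ depend only on $(z,H^{(j)})$ and $\max t_k\le\ell^{-4}\sum t_k$. Then the light positions of row $j$ carry at least half of $\sum t_k$, except with conditional probability $e^{-\ell^4/8}$.

Let $H'$ be obtained by resampling the light entries of row and column $j$ from their conditional law. Primes will mark quantities computed from $H'$. Let $\mathcal G$ be generated by the set of resampled positions and all the other entries. Given $\mathcal G$, the matrices $H$ and $H'$ are independent and identically distributed.

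**Lemma 2.4.** *On $\mathcal E_j(M)$, outside a negligible set, $(H',z)\in\mathcal E_j(3M)$ and $g_k'=(1+O(\ell^{-4}))g_k$ for all $k$.*

*Proof.* Given $\mathcal G$ and $h+h'$, the coordinates of $h-h'$ are independent, symmetric and bounded by $2R_0/\sqrt N$. By Hoeffding's inequality, outside a negligible set,
$$|\langle h-h',y\rangle|\le\ell\|y\|/\sqrt N\qquad\text{for } y=B^2(h+h'),\ \ B(h+h'),\ \ Be_k\ (k\ne j).$$
We combine this with (2.2), $\|G\|\le M/\eta$ and $\ell\sqrt{L/(N\eta)}=\ell^{-4}$.

The first vector gives $\big|\|x\|^2-\|x'\|^2\big|\le\ell\|B\|(\|x\|+\|x'\|)/\sqrt N$, and hence
$$\sqrt{g_j}\,\big|\|x\|-\|x'\|\big|\le C\ell^{-4}\eta^{-1/2}.$$
The second gives
$$g_j|h^TBh-h'^TBh'|\le\ell g_j(\|x\|+\|x'\|)/\sqrt N\le C\ell^{-4}.$$
So $z<\lambda_1'$ and $g_j'=(1+O(\ell^{-4}))g_j$. Since $\|Be_k\|^2\le\|B\|g_k$, the remaining vectors give $\sqrt{g_j}|x_k-x_k'|\le C\ell^{-4}\sqrt{g_k}$. By (2.2), this proves the claim for $g_k'$. Finally, $\|G'\|\le\|B\|+g_j'(1+\|x'\|^2)\le3M/\eta$. ∎

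The next estimate takes the place of a local law.

**Lemma 2.5.** $\sum_j\mathbb Q[g_j^2;\mathcal E_j(M)]\le CN$.

*Proof.* Since $\sum_jg_j^2\le\operatorname{tr}G^2$, the region $\operatorname{tr}G^2\le N$ contributes at most $MN$.

On $\mathcal E_j(M)$ we have $\|B\|\ge1/(M\eta)$, so (2.2) gives $\operatorname{tr}G^2\le C\operatorname{tr}B^2$. If also $\operatorname{tr}G^2>N$, then
$$(B^2)_{kk}\le\|B\|g_k\le M^2\kappa N\le\ell^{-4}\operatorname{tr}B^2 .$$
By (L), $\mathbb E[\|x'\|^2\mid H]\ge\operatorname{tr}B^2/(4N)$ outside a negligible set. Up to a negligible error, this region therefore contributes at most
$$4N\sum_j\mathbb Q\big[g_j^2\|x'\|^2/\operatorname{tr}B^2;\ \mathcal E_j(M)\big].$$
The integrand is polynomially bounded because $\|x'\|\le\|x\|+2R_0\|B\|$. By Lemma 2.4 and (2.2), outside a negligible set it is at most $C(G'^2)_{jj}/\operatorname{tr}G'^2$, and $(H',z)\in\mathcal E_j(3M)$. Now replace $H'$ by $H$, which has the same law, and use $\sum_j(G^2)_{jj}/\operatorname{tr}G^2=1$. ∎

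The last estimate controls the entries that are too large for a Taylor expansion. Put $\Gamma=1+N^{-1}\sum_bg_b^2$.

**Lemma 2.6.** *Let $\eta=\eta_0$. On $\mathcal E_j(M)$, outside a negligible set,*
$$\sum_{b\ne j}g_b\,\mathbf 1\{J_{jb}^2g_jg_b\ge\ell^{-3}\}\le C\ell^6L\,\Gamma .$$

*Proof.* Condition on $(z,H^{(j)})$. Write $w_b=J_{jb}$ and $m=\lceil\ell^2\rceil$. We split the indices counted in the sum into three groups.

*(i) Indices with $|w_b|>1$.* Their number is binomial with mean at most one, so it is at most $m$ outside a negligible set. They contribute at most $mML$.

*(ii) Indices with $g_b\le2B_{bb}$ or $|x_b|\le32mB_{bb}|w_b|$.* If $g_b\le2B_{bb}$, use $g_b\le\ell^3w_b^2g_jg_b^2$. Otherwise use $g_b\le2g_jx_b^2$. In either case,
$$g_b\le C\ell^4L\min\{1,B_{bb}^2w_b^2\}.$$
These minima, over all $b\ne j$, are independent and lie in $[0,1]$. Their total mean is at most $N^{-1}\sum B_{bb}^2\le\Gamma$. By Chernoff's bound, their sum is at most $2\Gamma+m$ outside a negligible set.

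*(iii) The remaining indices.* These satisfy $\ell^{-3/2}/(ML)\le|w_b|\le1$ and $g_b/2\le g_jx_b^2\le g_b$. Also $g_j,g_b\in[\ell^{-3}/(ML),ML]$, so $N^{-1}\le|x_b|\le N$. Split them into $O(\ell^2)$ dyadic classes $|w_b|\in[w,2w)$, $|x_b|\in[y,2y)$.

Fix a class and put $q=\mathbb P_s(|w_b|\ge w)\le1/(Nw^2)\le1/2$. The class lies in the fixed set $U=\{b:B_{bb}w\le y/(16m)\}$. Since $|B_{bk}|\le\sqrt{B_{bb}B_{kk}}$, setting to zero any $m$ entries $w_k$ with $k\in U$ and $|w_k|<2w$ changes each $x_b$, $b\in U$, by at most $y/8$. Let
$$n_1=\#\{b\in U:|x_b|\ge y,\ w\le|w_b|<2w\},\qquad n_2=\#\{b\in U:|x_b|\ge y/2\}.$$

Fix $k\le N$. For an $m$-set $I\subset U$, let $x^I$ be $x$ computed with $w_b=0$ for $b\in I$. Let $\mathcal A_I$ be the event that $|x_b^I|\ge7y/8$ on $I$, and that $|x_b^I|\ge5y/8$ for at most $k$ indices $b\in U$. This event is independent of $(w_b)_{b\in I}$.

If $n_2\le k$, then $\mathcal A_I$ holds for every $m$-set of indices counted by $n_1$. Conversely, suppose that $\mathcal A_I$ holds and $|w_b|<w$ on $I$. Then $I$ lies in $\{b\in U:|x_b|\ge3y/4\}$, and that set has at most $k$ elements. Hence
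$$\mathbb E\Big[\binom{n_1}{m};\,n_2\le k\Big]\le q^m\sum_I\mathbb P(\mathcal A_I)\le\Big(\frac q{1-q}\Big)^m\binom km\le\frac{(2qk)^m}{m!}.$$
Markov's inequality and a union bound over $k$ give $n_1\le8qn_2+m$, except with probability $(N+1)4^{-m}$.

Members of the class have $g_b\le\min\{8g_jy^2,ML\}$. If the class is nonempty, the indicator forces $q\le32\ell^3g_j^2y^2/N$. Moreover $n_2\le16N\Gamma/(g_j^2y^4)$ by (2.2). The class therefore contributes at most $C\ell^3g_j\Gamma+mML$. Summing over classes completes the proof. ∎

### 2.3 Proof of Theorem 2.1

For $r>0$ define $\Psi(r)=r^{-1}\max_jg_j(\lambda_1-r)$. We first treat the case where $\Psi$ is small. The comparison follows the moment-matching strategy of [17], with the interpolation of laws from [8]. As in [3], traces of high resolvent powers serve as smooth substitutes for extreme eigenvalues.

**Lemma 2.7.** *Uniformly in $A$, $\ \mathbb P\big(\Delta\le\ell^{-2}\eta_0,\ \Psi(\eta_0/2)\le\kappa N/2\big)\to0$.*

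*Proof.* **Step 1: a smooth test function.** Take $\eta=\eta_0$ and $n=\lceil\ell\rceil$, and put
$$F_1=\operatorname{tr}(\eta G)^n,\qquad F_2=\operatorname{tr}(\eta G)^{2n},\qquad F_3=\sum_j(g_j/L)^n .$$
Fix a smooth $\phi:\mathbb R^3\to[0,1]$ such that

- $\phi=1$ on $\{1\le F_1\le2,\ 0\le F_2\le\frac34F_1^2,\ 0\le F_3\le1\}$;
- $\phi$ is supported in $\{\frac12\le F_1\le3,\ |F_2|\le\frac78F_1^2,\ |F_3|\le2\}$.

Let $\Phi=\phi(F_1,F_2,F_3)$ for $z<\lambda_1$, and $\Phi=0$ otherwise. This is smooth, since $F_1\to\infty$ as $z\uparrow\lambda_1$. For $3\le M\le12$ put
$$\mathcal S(M)=\{z<\lambda_1,\ F_1\le M,\ F_3\le M,\ \lambda_2-z\le M\eta\}\subset\bigcap_j\mathcal E_j(M).$$
Write $\gamma_i=\eta/(\lambda_i-z)$. On the support of $\Phi$ we have $\gamma_1^n\le\sqrt{7/8}\,F_1$. Hence $N\gamma_2^n\ge0.03$ and $\gamma_2\ge1/3$. So $\Phi$ is supported in $\mathcal S(3)$.

**Step 2: derivatives.** Define
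$$\chi_a=\frac{\eta^n(G^{n+1})_{aa}}{g_a},\qquad \chi_{ja}=\frac{G_{ja}^2}{g_jg_a}\le1,\qquad \rho_a=\chi_a+\sum_j(g_j/L)^n\chi_{ja}.$$
Since $(G^2)_{jj}\le\|G\|g_j$,
$$\rho_a\le F_1+F_3,\qquad \sum_ag_a\rho_a\le\|G\|(F_1+F_3).\tag{2.3}$$

Fix $a\le b$, and fix $z$ and all entries except $y=Z_{ab}$. Let $f(y)=\Phi$, $\tau(y)=\sqrt{g_ag_b/N}$, $\rho(y)=\rho_a+\rho_b$ and $\partial=d/dy$. We write $y\in\mathcal S(M)$ when the corresponding pair $(H,z)$ lies in that set. We claim that, for $1\le k\le4$,
$$|f^{(k)}|\le C(\ell\tau)^k\rho\,\mathbf 1_{\mathcal S(3)},\qquad |\partial\rho|\le C\ell\tau\rho.\tag{2.4}$$

We have $\partial G=-GEG/\sqrt N$, where $E=e_ae_b^T+e_be_a^T$, or $E=e_ae_a^T$ if $a=b$. Apply Cauchy–Schwarz, and then Jensen's inequality to the spectral measure of $G$ at the unit vector $G^{1/2}e_i/\sqrt{g_i}$. For $i,i'\in\{a,b\}$ and $1\le d\le n+1$, this gives
$$\eta^{d-1}|(G^d)_{ii'}|\le\sqrt{g_ig_{i'}}\,(\chi_a+\chi_b)^{(d-1)/n}.$$
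The derivative $\partial^k\operatorname{tr}G^n$ is a sum of $O(n^k)$ terms $\pm N^{-k/2}\operatorname{tr}(G^{d_1}E\cdots G^{d_k}E)$ with $d_i\ge1$ and $\sum(d_i-1)=n$. Hence $|\partial^kF_1|\le C(n\tau)^k(\chi_a+\chi_b)$. The same bound holds for $F_2$ with an extra factor $F_1$. Differentiating $(G^{n+1})_{aa}$ in the same way gives $|\partial\chi_a|\le Cn\tau(\chi_a+\chi_b)$.

Expanding $G(EG)^k$ gives
$$|\partial^kg_j|\le Cg_j\tau^k(\chi_{ja}+\chi_{jb}),\qquad |\partial\chi_{ja}|\le C\tau(\chi_{ja}+\chi_{jb}).$$
So $|\partial^kF_3|\le C(n\tau)^k\rho$. The chain rule and (2.3) now yield (2.4).

Since $\|G^{1/2}EG^{1/2}\|\le2\sqrt{g_ag_b}$, changing $y$ by at most $c_0/(\ell\tau)$ multiplies $G$, as a quadratic form, by $1+O(c_0/\ell)$. With (2.4) and Gronwall's inequality, a small constant $c_0$ gives:

**(S)** If $y\in\mathcal S(M)$ with $M\le6$, and $|y'-y|\le c_0/(\ell\tau(y))$, then $y'\in\mathcal S(2M)$. Moreover, $\tau$ and $\rho$ change by at most a factor two.

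Note that $\tau\le2L/\sqrt N=2\ell^{-11}N^{-1/6}$ on $\mathcal S(12)$.

**Step 3: replacing one entry.** Let $a<b$. If $0\in\mathcal S(6)$, put $R=c_0/(2\ell\tau(0))$ and $\rho_*=\rho(0)$. Otherwise put $R=N^{1/6}$ and $\rho_*=0$. In both cases $R\ge N^{1/6}$, and by (2.4) and (S), $|f^{(k)}|\le CR^{-k}\rho_*$ on $[-2R,2R]$.

Let $\Theta(y)=\mathbb Ef(y+\zeta)-f(y)$. Taylor's theorem gives
$$\int f\,d(\nu-\mu)=-\tfrac12\sigma_N^2f''(0)+O(R^{-4}\rho_*),$$
$$\Theta(y)=\tfrac12\sigma_N^2\big(f''(0)+yf'''(0)\big)+O\big((1+y^2)R^{-4}\rho_*\big)\qquad(|y|\le R).$$
Also $\nu(|y|>R)\le R^{-2}$, $\big|\int_{|y|\le R}y\,d\nu\big|\le R^{-1}$, and $\nu=\mu$ outside $[-R,R]$. Therefore
$$\Big|\int f\,d(\mu'-\mu)\Big|\le CR^{-4}\rho_*+\int_{|y|>R}|\Theta|\,d\mu .$$
By (S), the first term is at most $C\ell^4\tau(y)^4\rho(y)\mathbf 1_{\mathcal S(12)}(y)$ for every $|y|\le R_0$.

For the second term, suppose $|y_0|>R$ and $\Theta(y_0)\ne0$. Then some $y_1\in\mathcal S(3)$ lies within $\ell$ of $y_0$. We must have $|y_1|\tau(y_1)\ge c_0/(16\ell)$. Otherwise (S) gives $0\in\mathcal S(6)$ and $R\ge4|y_1|\ge4(R-\ell)$, which is false. So every $y$ within $\ell$ of $y_0$ satisfies
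$$y\in\mathcal S(6),\qquad y^2\tau(y)^2\ge\ell^{-3},\qquad |\Theta(y_0)|\le C\ell^2\tau(y)^2\rho(y).$$
The measure $\mu_s$ dominates the convolution of $\mathbf 1_{|y|>R}\,\mu$ with $(1-s)\delta_0+s\operatorname{Law}(\zeta)$. We conclude that
$$\Big|\int f\,d(\mu'-\mu)\Big|\le C\int_{\mathcal S(12)}\Big(\ell^4\tau^4+\ell^2\tau^2\,\mathbf 1\{y^2\tau^2\ge\ell^{-3}\}\Big)\rho\,d\mu_s.\tag{2.5}$$

For $a=b$, (2.4) and (S) give $|\mathbb Ef(\sqrt2\zeta)-f(0)|\le C\ell^2\tau(y)^2\rho(y)\mathbf 1_{\mathcal S(6)}(y)$ for every $|y|\le\sqrt2\ell$.

**Step 4: summation.** The derivative of $\mathbb Q_s[\Phi]$ in $s$ is the sum of these one-entry differences, integrated over $z$ and the other entries. On $\mathcal S(12)$, (2.3) gives $\sum_ag_a\rho_a\le C/\eta$. Recall also that $L/(N\eta)=\kappa$.

The first terms in (2.5) therefore sum to at most $C\ell^4\kappa\Gamma$. By Lemma 2.6, the second terms sum to at most $C\ell^8\kappa\Gamma$ outside a negligible set. The diagonal terms sum to at most $C\ell^2\kappa$. Lemma 2.5 now gives
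$$|\mathbb Q_0[\Phi]-\mathbb Q_1[\Phi]|\le C\ell^{-2}.$$

When $F_1\in[\frac12,3]$, the derivative $\partial_z\log F_1=n\operatorname{tr}G^{n+1}/\operatorname{tr}G^n$ is of order $\ell/\eta$. So the $z$-intervals $\{F_1\in[\frac12,3]\}$ and $\{F_1\in[1,2]\}$ both have length of order $\eta/\ell$.

Under $\mathbb P_1$, the matrix $H$ is within total variation distance $o(1)$ of $A'+\sigma W$, with $W$ a GOE matrix independent of $A'$. By Lemma 2.3,
$$\mathbb Q_1[\Phi]\le C\ell^{-1}\mathbb P_1(\Delta\le3\eta_0)=o(1/\ell).$$

On the event in the lemma, take any $z$ with $F_1\in[1,2]$. Then $\lambda_1-z\ge\eta/2$, so $\max g_j\le L/4$ and $F_3\le1$. Also $\gamma_2^n\ge\gamma_1^n/2$, so $F_2\le\gamma_1^nF_1\le\frac23F_1^2$. Hence $\Phi=1$. The event therefore has probability at most $C\ell\,\mathbb Q_0[\Phi]=o(1)$. ∎

From now on $s=0$. Call a unit vector *spread* if at least $cN$ of its coordinates have modulus at least $1/(9K\sqrt N)$. The next lemma is a variant of the incompressibility argument in [13, Section 5.1].

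**Lemma 2.8.** *For a small constant $c$, the following holds with probability $1-o(1)$, uniformly in $A$ and $K\ge1$. If $\|H\|\le K$, then every unit eigenvector of every $H^{(j)}$ is spread.*

*Proof.* Condition on the set of light positions and on all other entries. With high probability each row has at least $N/2$ light positions. Write $H=A^*+J^*$, where $A^*$ is the conditional mean. The entries of $J^*$ are independent, centered and bounded by $2R_0/\sqrt N$, so $\|J^*\|\le C$ with high probability [19, Section 4.4].

Fix a set $I$ of size $\lfloor\delta N\rfloor$ and a unit vector $v\in\mathbb R^I$. Let $\Pi$ project onto the orthogonal complement of $\mathbb R^I+A^*\mathbb R^I$. Then $\Pi Hv=\Pi y$, where $y=(J^*v)_{I^c}$ has independent centered coordinates of sub-Gaussian norm $O(N^{-1/2})$.

For small $\delta$, we have $\mathbb E\|\Pi y\|^2\ge\frac15-C\delta\ge\frac16$. The Hanson–Wright inequality [16] gives $\mathbb P(\|\Pi y\|\le\frac13)\le2e^{-c'N}$, with $c'$ independent of $\delta$. Take a union bound over $I$ and over a net of constant mesh, which involves $(C/\delta)^{\delta N}$ pairs. For small $\delta$, with high probability $\|(Hv)_{I^c}\|\ge\frac14$ for all such $I$ and $v$.

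Let $u$ be a unit eigenvector of $H^{(j)}$, padded with a zero. Let $I$ consist of $j$ and the positions of the largest coordinates of $u$ in modulus. The eigenvalue equation on $I^c$ gives $\|u_I\|/4\le\|(Hu_I)_{I^c}\|\le2K\|u_{I^c}\|$. So $\|u_{I^c}\|\ge1/(9K)$, and $u$ is spread. ∎

*Proof of Theorem 2.1.* By Lemmas 2.7 and 2.8, it suffices to bound the probability that $\Delta\le D$, that $\Psi(\eta_0/2)>\kappa N/2$, and that all eigenvectors of the minors are spread.

**Choosing a scale.** The function $\Psi$ is continuous and decreasing, and $\Psi(r)\le r^{-2}$. Hence $\Psi(r_*)=\kappa N/2$ for some $r_*\in(\eta_0/2,\sqrt{2/(\kappa N)}]$. Choose $\eta=2^i\eta_0$, $i\ge0$, with $r_*\in(\eta/2,\eta]$. In the variable $r$, the function $g_j(\lambda_1-r)$ decreases and $rg_j(\lambda_1-r)$ increases. Thus $L/16\le\max_jg_j\le L/2$ whenever $\lambda_1-z\in[\eta,2\eta]$.

Let $\mathcal F_\eta$ be the set of pairs $(H,z)$ such that $H$ is in our event, $H$ selects the scale $\eta$, and $\lambda_1-z\in[\eta,2\eta]$. Then $\mathcal F_\eta\subset\bigcap_j\mathcal E_j(3)$, and our probability equals $\sum_\eta\mathbb Q(\mathcal F_\eta)$. There are $O(\ell)$ scales, so it suffices to prove $\mathbb Q(\mathcal F_\eta)\le C\ell^{-2}$.

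**Consequences of a small gap.** Let $u^{(j)}$ be a unit eigenvector for $\lambda^{(j)}$, chosen as a function of $H^{(j)}$. Put $\xi_j=\langle u^{(j)},h\rangle$. By (2.1), for $z<z'<\lambda_1$,
$$\frac1{g_j(z)}\ge\frac1{g_j(z)}-\frac1{g_j(z')}\ge\xi_j^2\Big(\frac1{\lambda^{(j)}-z'}-\frac1{\lambda^{(j)}-z}\Big).$$
Let $z'\uparrow\lambda_1$ and use $\lambda^{(j)}-\lambda_1\le D$. For $z\le\lambda_1-D$, this gives the first of the inequalities
$$g_j(z)\,\xi_j^2\le2D,\qquad g_k(z)\ge\frac{(u^{(j)}_k)^2}{\lambda^{(j)}-z},\qquad |u^{(j)}_k\xi_k|\le2D.\tag{2.6}$$
The second follows from $g_k\ge B_{kk}$. The third follows from the first two at $z=\lambda_1-D$.

**Anti-concentration.** Write $Q(Y,r)$ for the largest probability that $Y$ lies in an interval of length $r$. The Kolmogorov–Rogozin inequality [15] states that, for independent $Y_k$ and $0<r_k\le r$,
$$Q\Big(\sum Y_k,r\Big)\le Cr\Big(\sum r_k^2\big(1-Q(Y_k,r_k)\big)\Big)^{-1/2}.$$
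A light entry $Z$ is bounded and has variance at least $1/2$, so $Q(Z,1)\le1-c$. Together with (L), this gives two bounds outside negligible sets:
$$\begin{aligned}\mathbb P\big(|\xi_j|\le\ell^{-2}N^{-1/2}\mid\mathcal G\big)&\le C\ell^{-2}&&\text{if }\|u^{(j)}\|_\infty\le\ell^{-2},\\ \mathbb P\big(|\xi_j|\le2\ell^{-20}K^{-1}N^{-1/2}\mid\mathcal G\big)&\le C\ell^{-20}&&\text{if }u^{(j)}\text{ is spread}.\end{aligned}\tag{2.7}$$
For the first, take $r_k=|u^{(j)}_k|/\sqrt N$. For the second, take $r_k=1/(9KN)$ on the $cN$ large coordinates.

Let $\omega$ be either $g_j^2$ or $\omega_j=g_j^n/\sum_kg_k^n$, with $n=\lceil\ell\rceil$. By Lemma 2.4, outside a negligible set, $\omega\mathbf 1_{\mathcal E_j(3)}$ at $H$ is at most $2\omega\mathbf 1_{\mathcal E_j(9)}$ at $H'$. Given $\mathcal G$, the matrix $H'$ is independent of $\xi_j$.

Let $\mathcal B_j$ be the event in either line of (2.7), including its condition on $u^{(j)}$, and let $\pi$ be the bound in that line. It follows that
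$$\mathbb Q[\omega;\mathcal E_j(3)\cap\mathcal B_j]\le2\pi\,\mathbb Q[\omega;\mathcal E_j(9)]+Ce^{-c\ell^2}.\tag{2.8}$$

We now split $\mathcal F_\eta$ into two parts.

**Case 1: $\|u^{(j)}\|_\infty\le\ell^{-2}$ for all $j$.** The indices with $g_j\ge L/48$ carry $\omega_j$-weight at least $1-N3^{-n}\ge\frac12$. For each of them, (2.6) gives $\xi_j^2\le96D/L\le96\ell^{-11}/N$. By (2.8) with the first line of (2.7), this part has measure at most
$$C\ell^{-2}\sum_j\mathbb Q[\omega_j;\mathcal E_j(9)]+Ce^{-c\ell^2}\le C\ell^{-2}.$$

**Case 2: $|u_k^{(j)}|>\ell^{-2}$ for some $j,k$.** By (2.6),
$$g_k^2\ge\ell^{-8}/(9\eta^2)\ge c\ell^{-18}N,\qquad|\xi_k|\le2\ell^{-20}K^{-1}N^{-1/2}.$$
Apply (2.8) at the index $k$ with the second line of (2.7), and then Lemma 2.5. This part has measure at most
$$C\ell^{18}N^{-1}\ell^{-20}\sum_k\mathbb Q[g_k^2;\mathcal E_k(9)]+Ce^{-c\ell^2}\le C\ell^{-2}.\qquad∎$$

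### 2.4 Proof of Proposition 2.2

Outliers with localized eigenvectors fluctuate according to a few matrix entries [4]. If those entries vanish, the outliers stay unusually close together.

**Lemma 2.9.** *Let $S$ be an index set of bounded size. Let $Y$ be symmetric with $Y_{SS}=0$. Suppose its other entries on and above the diagonal are independent copies of $Z/\sqrt N$, where $Z$ is symmetric, $|Z|\le\ell$ and $v=\mathbb EZ^2\le1$. Let $A$ be symmetric and supported on $S\times S$, with $A_{SS}^2=\theta^2I$ and $\theta\ge\ell^2$.*

*Then, with high probability, $\|Y\|\le C\ell$, and any two eigenvalues of $A+Y$ with the same sign and modulus at least $\theta/2$ differ by at most $\ell^2/(\theta\sqrt N)$.*

*Proof.* The norm bound is standard [19, Section 4.4]. Let $Y_1$ and $Y_2$ be the $S^c\times S^c$ and $S^c\times S$ blocks. Condition on $Y_1$, with $\|Y_1\|\le\theta/4$. The matrix $Y_2^TY_1^kY_2$ has mean $vN^{-1}(\operatorname{tr}Y_1^k)I$, and its entries have variance at most $C\ell^2\|Y_1\|^{2k}/N$.

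Put $\psi(\lambda)=vN^{-1}\operatorname{tr}(\lambda-Y_1)^{-1}$. Summing the Neumann series gives
$$\mathbb E\sup_{|\lambda|\ge\theta/2}\big\|Y_2^T(\lambda-Y_1)^{-1}Y_2-\psi(\lambda)I\big\|\le\frac{C\ell}{\theta\sqrt N}.$$
With high probability the supremum is at most $\ell^2/(4\theta\sqrt N)$. At an eigenvalue with $|\lambda|\ge\theta/2$, the Schur complement on $S$ is singular. So $\lambda-\psi(\lambda)$ is within this distance of $\theta\operatorname{sign}\lambda$. Since $|\psi'|\le\frac12$ in this range, the claim follows. ∎

For Proposition 2.2, take $S=\{1,2\}$ and $\theta=K/2$. With probability $1/8$ we have $J_{SS}=0$. By Weyl's inequality, $\lambda_1$ and $\lambda_2$ are within $\|J\|$ of $-\theta$, and Lemma 2.9 applies. ∎

## 3 Gradient descent: three moments is the threshold

Consider the flow $\dot X_t=-\nabla_{\mathbb S^{N-1}}(X_t^THX_t)$, with $X_0$ uniform on the unit sphere and independent of $H$. Let $v_i$ be orthonormal eigenvectors of $H$, chosen independently of $X_0$. For fixed $\varepsilon\in(0,1)$, put
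$$T_\varepsilon=\inf\{t\ge0:|v_1\cdot X_t|\ge\varepsilon\}.$$

**Theorem 3.1.** *Let $J$ be as in Definition 1.1. Uniformly in $A$ and $K\ge1$,*
$$\mathbb P\big(\|H\|\le K,\ T_\varepsilon>\ell^{23}\max\{N^{2/3},KN^{1/2}\}\big)\to0 .$$
*If $A=0$ and $\mu$ has a finite $p$-th moment, $p\ge2$, then $T_\varepsilon\le\ell^{25}N^{\max\{2/3,\,2/p\}}$ with high probability.*

**Theorem 3.2.** *Let $p\in[2,4)$ and $\varepsilon,\delta\in(0,1)$. There is a symmetric law $\mu$ of variance one with finite $p$-th moment such that, if $A=0$ and all $Z_{ab}$ have law $\mu$, then*
$$\mathbb P\big(T_\varepsilon\ge\ell^{-4}N^{2/p}\big)\ge1-\delta\quad\text{for infinitely many }N.$$

The GOE needs time of order at least $N^{2/3}$ [20, Theorem 3.3]. So the exponent $\max\{2/3,2/p\}$ is optimal for every $p\ge2$.

We use two observations from [20, Lemmas 3.5 and 3.6]. First, with $\alpha_i=v_i\cdot X_0$,
$$(v_1\cdot X_t)^2=\frac{\alpha_1^2}{\sum_i\alpha_i^2e^{-4t(\lambda_i-\lambda_1)}}.\tag{3.1}$$
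Second, exchangeability and Markov's inequality give, for any $m$-set $I$ and $i\in I$,
$$\mathbb P\Big(\alpha_i^2\ge\frac{\varepsilon^2}2\sum_{k\in I}\alpha_k^2\ \Big|\ H\Big)\le\frac2{m\varepsilon^2}.\tag{3.2}$$

*Proof of Theorem 3.1.* With high probability $\alpha_1^2\ge N^{-2}$, and then (3.1) gives $T_\varepsilon\le\ell/\Delta$. Theorem 2.1 proves the first claim.

For the second claim we may assume $p\le3$. With high probability, all off-diagonal entries satisfy $|Z_{ab}|\le N^{2/p}$ and the diagonal of $J$ has norm at most one. Centering the truncated entries changes the norm by at most
$$\sqrt N\,\mathbb E\big[|Z_{12}|;\,|Z_{12}|>N^{2/p}\big]\le1.$$
The centered matrix is a sum of independent terms of norm at most $2N^{2/p-1/2}$, with variance parameter at most one. By the matrix Bernstein inequality [18], its norm is at most $C\ell N^{2/p-1/2}$ with high probability. Now take $K=\ell^2N^{2/p-1/2}$. ∎

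*Proof of Theorem 3.2.* Choose an integer $m_0\ge8/(\varepsilon^2\delta)$. Choose $\Lambda$ and $m_1$ so that a Poisson variable of mean $\Lambda$ lies in $[m_0,m_1]$ with probability at least $1-\delta/4$. Put $\pi_0=\delta/(24m_1^2)$, and for $k\ge1$ let
$$N_{k+1}=\lceil e^{N_k}\rceil,\qquad a_k=N_k^{2/p}/\log N_k,\qquad \pi_k=2\Lambda N_k^{-2}.$$
Take $N_1$ so large that $a_k\ge1$ for $k\ge1$, and
$$\sum_{k\ge1}\pi_k\le\pi_0,\qquad \sum_{k\ge1}\pi_ka_k^p=2\Lambda\sum_{k\ge1}(\log N_k)^{-p}\le\tfrac12.$$
Let $\mu$ put mass $\pi_k/2$ at each of $\pm a_k$ for $k\ge0$, and the remaining mass at zero. Here $a_0$ is chosen to make the variance one.

Let $N=N_k$ with $k$ large. With high probability, the $Z_{ab}$ exceeding $\ell$ in modulus all equal $\pm a_k$, lie off the diagonal, and form a matching. The size $m$ of this matching is asymptotically Poisson with mean $\Lambda$. Condition on these entries, with $m\in[m_0,m_1]$, and let $S$ be the set of their $2m$ endpoints.

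The other entries are independent, symmetric and bounded by $\ell$, with variance at most one. Each is nonzero with probability at most $2\pi_0$. So those in $S\times S$ all vanish with probability at least $1-\delta/4$.

On this event we apply Lemma 2.9 with $\theta=a_k/\sqrt N$. By Weyl's inequality, $J$ has $m$ eigenvalues near $-\theta$, has $m$ near $\theta$, and has all others in $[-C\ell,C\ell]$. Each of the two clusters has width at most $\ell^3N^{-2/p}$. For all $t\le\ell^{-4}N^{2/p}$, formula (3.1) then gives
$$(v_1\cdot X_t)^2\le2\alpha_1^2\Big/\sum_{i\le m}\alpha_i^2 .$$
By (3.2), this is below $\varepsilon^2$ with probability at least $1-\delta/4$. The total failure probability is at most $3\delta/4+o(1)$. ∎

## 4 Power iteration: a smoothed bound and a counterexample

Let $q_k=Hq_{k-1}/\|Hq_{k-1}\|$, with $q_0$ uniform on the unit sphere and independent of $H$. Let $T^{\rm pow}_\varepsilon$ be the first $k$ at which $q_k$ has overlap at least $\varepsilon$, in absolute value, with the eigenvector whose eigenvalue has the largest modulus. Ties are broken independently of $q_0$.

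**Theorem 4.1.** *(a) Let $J$ be as in Definition 1.1. Uniformly in $A$ and $K\ge1$,*
$$\mathbb P\big(0\preceq H\preceq KI,\ \ T_\varepsilon^{\rm pow}>\ell^{24}\max\{KN^{2/3},K^2N^{1/2}\}\big)\to0 .$$

*(b) For the Wigner matrices constructed in Theorem 3.2,*
$$\mathbb P\big(T^{\rm pow}_\varepsilon\ge\ell^{-5}N^{4/p-1/2}\big)\ge1-\delta\quad\text{for infinitely many }N.$$

*Proof.* With $\alpha_i=v_i\cdot q_0$, we have $(v_i\cdot q_k)^2=\alpha_i^2\lambda_i^{2k}/\sum_j\alpha_j^2\lambda_j^{2k}$.

(a) Apply Theorem 2.1 to $-H$. Outside an event of probability $o(1)$, the condition $0\preceq H\preceq KI$ implies $\lambda_{N-1}/\lambda_N\le1-D/K$, and also $\alpha_N^2\ge N^{-2}$. Then
$$(v_N\cdot q_k)^2\ge(1+N^2e^{-2kD/K})^{-1}.$$
Take $k=\lceil2\ell K/D\rceil$.

(b) On the event in the proof of Theorem 3.2, the dominant eigenvalue lies in one of the two clusters. Ratios of eigenvalues within a cluster are at most $1+2\ell^4N^{1/2-4/p}$. For $k\le\ell^{-5}N^{4/p-1/2}$, their $2k$-th powers are at most two. Apply (3.2) to this cluster. ∎

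**Remark 4.2.** Both terms in (a) are needed, up to logarithms. Fix $m\ge4/\varepsilon^2$ and argue as in (b).

- Take $A=\frac K2I$ with $K\ge5$, and GOE noise. The top $m$ eigenvalues lie within $\ell N^{-2/3}$ of each other with high probability [14]. So $T_\varepsilon^{\rm pow}\ge\ell^{-2}KN^{2/3}$ with probability bounded below.
- Take $A=\frac K3(I+\sum_{i\le m}e_ie_i^T)$ with $K\ge3\ell^2$, and the noise of Proposition 2.2. Lemma 2.9 gives $T_\varepsilon^{\rm pow}\ge\ell^{-3}K^2N^{1/2}$ with probability bounded below.

**Remark 4.3.** The exponent in (b) exceeds $2/3$ exactly when $p<24/7$. For $3\le p<24/7$, gradient descent on these matrices thus takes time $N^{2/3}$ or less, up to logarithms, while power iteration is polynomially slower along a subsequence. We do not prove a matching upper bound in (b). For an indefinite matrix, that would also require a lower bound on $|\lambda_1+\lambda_N|$.

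## References

1. A. Auffinger, G. Ben Arous, S. Péché. Poisson convergence for the largest eigenvalues of heavy tailed random matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 45 (2009).
2. G. Ben Arous, A. Dembo, A. Guionnet. Aging of spherical spin glasses. *Probab. Theory Related Fields* 120 (2001).
3. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34 (2024).
4. M. Capitaine, C. Donati-Martin, D. Féral. The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. *Ann. Probab.* 37 (2009).
5. G. Cipolloni, L. Erdős, J. Henheik. On a Rosenzweig–Porter-type model. arXiv:2607.02446.
6. P. Deift, T. Trogdon. Universality for eigenvalue algorithms on sample covariance matrices. *SIAM J. Numer. Anal.* 55 (2017).
7. Y. V. Fyodorov, A. Perret, G. Schehr. Large time zero temperature dynamics of the spherical $p=2$-spin glass model of finite size. *J. Stat. Mech.* (2015).
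8. A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169 (2017).
9. E. Kostlan. Complexity theory of numerical linear algebra. *J. Comput. Appl. Math.* 22 (1988).
10. J. O. Lee, K. Schnelli. Edge universality for deformed Wigner matrices. *Rev. Math. Phys.* 27 (2015).
11. J. O. Lee, J. Yin. A necessary and sufficient condition for edge universality of Wigner matrices. *Duke Math. J.* 163 (2014).
12. O. Mangoubi, N. K. Vishnoi. Private low-rank approximation for covariance matrices, Dyson Brownian motion, and eigenvalue-gap bounds for Gaussian perturbations. arXiv:2502.07657.
13. H. Nguyen, T. Tao, V. Vu. Random matrices: tail bounds for gaps between eigenvalues. *Probab. Theory Related Fields* 167 (2017).
14. J. Ramírez, B. Rider, B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24 (2011).
15. B. A. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* 6 (1961).
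16. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18 (2013).
17. T. Tao, V. Vu. Random matrices: universality of local eigenvalue statistics. *Acta Math.* 206 (2011).
18. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12 (2012).
19. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
20. T. Yu. Analyzing dynamics and average case complexity in the spherical Sherrington–Kirkpatrick model: a focus on extreme eigenvectors. arXiv:2401.03668.
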